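\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\FI}{\mathit{first}}
\newcommand{\LA}{\mathit{last}}
\newcommand{\STEP}{\mathit{step}}
\newcommand{\PASS}{\mathit{pass}}
\newcommand{\UP}{\mathit{up}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\FSU}{{\sc FIFO Stack-Up}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Faster Algorithms and Parameterized Hardness\\ for Controlling Palletizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the \FSU{} problem, in which $n$ bins wait in $k$ queues and each bin
belongs to one of $m$ pallets. The question is whether the queues can be emptied
so that at most $p$ pallets are partially filled at any time. Gurski, Rethmann, and
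Wanke solved this problem in time $\bigo(n^2\cdot(m+2)^k)$ and asked whether it is
fixed-parameter tractable with respect to $k$.

In this paper we lower the exponent. We give deterministic algorithms of running time
$\bigo(n+k\cdot(m+1)^{k-1}\log m)$ for all $k\geq 2$ and $\bigo(n+m^{k-2+8/k})$ for every
fixed $k\geq 8$. Further we show that the problem is NP-complete, and W[2]-hard with
respect to $k$, even if every pallet has exactly two bins. By the same reduction, an
exponent below $k-2$ for some fixed $k\geq 4$ would give a polynomial improvement over
exhaustive search for the $(k-2)$-{\sc Orthogonal Vectors} problem in moderate dimension.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This paper deals with a scheduling problem from distribution centers. Bins arrive at a
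palletizer on several buffer conveyors, and all bins of one customer order have to be
collected on one pallet. The palletizer can only reach the foremost bin of each
conveyor. A pallet occupies a {\em stack-up place} from the arrival of its first bin
until the arrival of its last bin, and during this time it is called {\em open}. Since
there are few stack-up places, a careless choice of the next bin can block the system.

In the combinatorial model we are given $k$ sequences, which together contain $n$ bins
for $m$ pallets, and a number $p$. The \FSU{} problem asks for an interleaving of the
sequences in which never more than $p$ pallets are open (see Section~\ref{sec-prel}).

Gurski, Rethmann, and Wanke \cite{GRW16} showed that the problem is equivalent to
computing directed pathwidth, and that it is NP-complete with at most six bins per pallet.
Gurski, Rehs, and Rethmann \cite{GRR18} obtained hardness with at most five bins per
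pallet, and with every pallet occurring in at most three sequences. Algorithms for
directed pathwidth solve the problem in polynomial time for fixed $p$ \cite{Tam11,Nag12}
and, by a recent result of Tan \cite{Tan}, in time $2^{o(m)}\cdot n^{\bigo(1)}$.
For few conveyors and an unrestricted number of stack-up places, the best bounds we are
aware of are $\bigo(k\cdot(N+1)^k)$ \cite{GRW15,GRR18}, where $N$ is the maximum sequence
length, and
\[
  \bigo(n^2\cdot(m+2)^k),
\]
which is the main theorem of \cite{GRW15}. Both come from searching a $k$-dimensional
grid. It was left open in \cite{GRW15} whether there is an fpt-algorithm with respect to
$k$, and whether the problem is hard if every pallet occurs in at most two sequences.

The paper proceeds as follows. Section~\ref{sec-prel} fixes the notation. In
Section~\ref{sec-hard} we answer both questions. The problem is NP-complete, and
W[2]-hard with respect to $k$, even with exactly two bins per pallet. For fixed $k$ our
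reduction encodes $k-2$ lists of $\nu$ vectors of dimension $d$ by only
$\bigo(\nu\cdot(d+\log\nu))$ bins. So an exponent below $k-2$ for some fixed $k\geq4$
would carry over to the $(k-2)$-{\sc Orthogonal Vectors} problem.

In Section~\ref{sec-height} we show that an algorithm may put bins back at no cost without
changing the answer. Therefore a whole line of the grid can be represented by one number,
which gives the running time
\[
  \bigo(n+k\cdot(m+1)^{k-1}\log m) \quad\text{for all } k\geq 2.
\]
The uncrossing argument used here is the one behind the monotonicity of graph searching
\cite{BS91,Bar06} and the commitment technique of \cite{Tam11,Nag12}.

In Section~\ref{sec-box} we remove almost one more dimension and obtain our main result,
the running time
\[
  \bigo(n+m^{k-2+8/k}) \quad\text{for every fixed } k\geq 8.
\]
We cut the grid into boxes and cross each box with the help of tables, in the spirit of
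Masek and Paterson \cite{MP80}. Within a typical box most pallets depend on at most one
coordinate, an effect known from the work of Overmars and Yap \cite{OY91} on Klee's measure
problem. This lets us shrink the tables by means of typical sequences
\cite{LA91,BK96,BJT19}. The central new step is Lemma~\ref{le-route}, which replaces a path
through a box by tabulated moves between points of its boundary.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Statement}\label{sec-prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We write $[r]=\{1,\ldots,r\}$ and $[a,b]=\{a,\ldots,b\}$. Let $Q=(q_1,\ldots,q_k)$ be a list
of nonempty {\em sequences} of {\em bins}, with $n$ bins in total. Every bin belongs to a
{\em pallet} $t\in[m]$. We assume $m\geq2$ and, as in \cite{GRW15}, that every pallet has
at least two bins. By $\FI(q_i,t)$ and $\LA(q_i,t)$ we denote the positions of the first and
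the last bin of $t$ in $q_i$. If $t$ does not occur in $q_i$, these values are $|q_i|+1$ and
$0$. The largest number of sequences in which one pallet occurs is denoted by $d_Q$.

A {\em configuration} is a vector $x=(x_1,\ldots,x_k)$ with $x_i\in[0,|q_i|]$. It describes
the state in which the first $x_i$ bins of each $q_i$ have been removed. Pallet $t$ is
{\em unprocessed} in $x$ if $x_i<\FI(q_i,t)$ for all $i$, it is {\em closed} if
$x_i\geq\LA(q_i,t)$ for all $i$, and otherwise it is {\em open}. Let $f(x)$ be the number of
open pallets. We compare configurations coordinatewise, and write $x\wedge y$ and $x\vee y$
for the coordinatewise minimum and maximum. The $i$-th unit vector is $e_i$.

For a given number $p$, configuration $x$ is {\em feasible} if $f(x)\leq p$. A
{\em feasible path} is a sequence of feasible configurations in which every step has the
form $x\to x+e_i$. A feasible path from the {\em initial} configuration $0$ to the
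{\em final} configuration $(|q_1|,\ldots,|q_k|)$ is a {\em feasible processing}.

\begin{description}
\item[Name] \FSU
\item[Instance] A list $Q$ of $k$ sequences of bins, the pallet of every bin, and a positive
integer $p$.
\item[Question] Does $Q$ have a feasible processing?
\end{description}

Running times refer to a random access machine with unit cost for operations on table
indices.

\begin{remark}\label{re-short}
Removing a bin which is neither the first nor the last bin of its pallet in its sequence
never changes $f$. All such bins can be deleted from the instance in time $\bigo(n)$
(cf.\ \cite{GRR18}). In our algorithms we therefore assume that every pallet has at most
two bins in each sequence.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness}\label{sec-hard}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

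\subsection{The Covering Problem}

Our reduction starts from the following problem.

\begin{description}
\item[Name] $r$-{\sc Cover}
\item[Instance] Families $\mathcal{S}_1,\ldots,\mathcal{S}_r$, each consisting of $\nu$
subsets of $[d]$.
\item[Question] Can one choose a set from each family such that the union is $[d]$?
\end{description}

If every set is replaced by the characteristic vector of its complement, this is the
$r$-{\sc Orthogonal Vectors} problem. If every family consists of the closed neighborhoods
of a graph, it asks for a dominating set of size at most $r$.

Let $\kappa=r+1$ and let $M$ be the least power of two with $M\geq 2r\nu$. We define sets
$S_{i,a}$ for $i\in[\kappa]$ and $a\in[0,M]$. For $i\leq r$ the sets
$S_{i,M/2},\ldots,S_{i,M/2+\nu-1}$ are the members of $\mathcal{S}_i$. All other sets are
empty, in particular $S_{i,0}$ and $S_{i,M}$. For $c\in[0,d+1]$ let $\chi_i(a,c)$ be $1$ if
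$c\in S_{i,a}$ and $0$ otherwise. For a {\em selection}
$\mathbf{a}=(a_1,\ldots,a_\kappa)\in[0,M]^\kappa$ we define
\[
  \sigma(\mathbf a)=\sum_{i=1}^{\kappa}(2a_i-M)
  \qquad\text{and}\qquad
  W_c(\mathbf a)=\sum_{i=1}^{\kappa}\chi_i(a_i,c).
\]
Note that $\sigma$ is even and $W_0=W_{d+1}=0$. The instance has a solution if and only if
some selection satisfies
\begin{equation}\label{eq-good}
  \sigma(\mathbf a)=0 \quad\text{and}\quad W_c(\mathbf a)\geq1 \text{ for all } c\in[d].
\end{equation}
Indeed, a solution determines $a_1,\ldots,a_r\in[M/2,M/2+\nu-1]$, and
$a_\kappa=M/2-\sum_{i\leq r}(a_i-M/2)$ lies in $[0,M]$. Conversely, the nonempty sets
$S_{i,a_i}$ of such a selection come from different families and cover $[d]$.

\subsection{The Sequence System}

We use $k=\kappa+1=r+2$ sequences. The first $\kappa$ of them store a selection, and the
last one checks it. Let
\[
  \beta=\log_2(2M),\quad \Delta=\kappa(2\beta+5),\quad K=2\Delta+4(d+1)+1,\quad
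  b=(d+1)\kappa M,\quad p=K+b+\Delta.
\]
For $i\in[\kappa]$, $c\in[d+1]$, and $a\in[0,M]$ let
\[
  \ell_{i,c}(a)=2a+\chi_i(a,c)-\chi_i(a,c-1).
\]
Then $\ell_{i,c}(0)=0$, $\ell_{i,c}(M)=2M$, and $0\leq\ell_{i,c}(a)-\ell_{i,c}(a-1)\leq4$.
For $t\in[0,2M-1]$ let $\rev(t)$ be obtained by reversing the $\beta$ binary digits of $t$.

There is a pallet $(i,c,u)$, called a {\em connector}, for all $i\in[\kappa]$, $c\in[d+1]$,
and $u\in[0,2M-1]$. The sequences are built as follows.
\begin{enumerate}[(1)]
\item For $i\in[\kappa]$, sequence $q_i$ consists of {\em sections} $1,\ldots,M$. Section
$a$ has $K$ pallets of its own. It lists their first bins, then one bin of every connector
$(i,c,u)$ with $\ell_{i,c}(a-1)\leq u<\ell_{i,c}(a)$, and then the second bins of its own
pallets. Thus it contains at most $4(d+1)$ bins of connectors.
\item For $c\in[0,d+1]$, {\em test} $c$ has $\Delta_c$ pallets of its own, where
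$\Delta_0=\Delta_{d+1}=\Delta$ and $\Delta_c=\Delta+1$ for $c\in[d]$. It lists their first
bins and then their second bins.
\item For $c\in[d+1]$, {\em round} $c$ consists of groups $t=0,\ldots,2M-1$. Group $t$ lists
one bin of each of the connectors $(1,c,\rev(t)),\ldots,(\kappa,c,\rev(t))$.
\item Sequence $q_k$ lists the first bins of $K$ new {\em frame pallets}, then test $0$,
round $1$, test $1$, \ldots, round $d+1$, test $d+1$, and then the second bins of the frame
pallets.
\end{enumerate}
Every pallet has exactly two bins, and
\begin{equation}\label{eq-size}
  n=2m\in\bigo(\kappa MK)\subseteq\bigo\bigl(r^2\nu\cdot(d+r\log(2r\nu))\bigr).
\end{equation}
The sequences can be written down in time $\bigo(n)$. The order within a round is that of
the van der Corput sequence (see \cite{Mat99}). Its low discrepancy keeps the number of
open pallets almost constant, which is why a small $K$ suffices.

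\begin{lemma}\label{le-count}
Let $\mathbf a$ be a selection, and suppose that exactly the first $a_i$ sections have been
removed from $q_i$ for every $i\in[\kappa]$.
\begin{enumerate}[(a)]
\item If rounds $1,\ldots,c$ and no bins of later rounds have been removed from $q_k$, then
the number of open connectors is $b+(d+1-2c)\cdot\sigma(\mathbf a)-2W_c(\mathbf a)$.
\item If $\sigma(\mathbf a)=0$, then at every position of $q_k$ the number of open
connectors lies in $[b-\Delta,b+\Delta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bin of $(i,c,u)$ in $q_i$ has been removed if and only if $u<\ell_{i,c}(a_i)$. For fixed
$i$ and $c$, there are thus $\ell_{i,c}(a_i)$ open connectors before round $c$ and
$2M-\ell_{i,c}(a_i)$ after it. In (a) the sums over the rounds telescope, and index $i$
contributes
\[
  \sum_{c'\leq c}(2M-\ell_{i,c'}(a_i))+\sum_{c'>c}\ell_{i,c'}(a_i)
  =(d+1)M+(d+1-2c)(2a_i-M)-2\chi_i(a_i,c).
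\]
This proves (a). For $\sigma(\mathbf a)=0$ it follows that outside the rounds the number
differs from $b$ by at most $2\kappa$.

Now suppose that $t<2M$ groups of round $c$ have been removed. Let $n_i$ be the number of
$t'<t$ with $\rev(t')<\ell_{i,c}(a_i)$. Since the start of the round the number of open
connectors has changed by $\sum_i(t-2n_i)$. The set $[0,t-1]$ is a disjoint union of at most
$\beta$ intervals of the form $[s2^e,(s+1)2^e-1]$, and $\rev$ maps such an interval onto a
residue class modulo $2^{\beta-e}$ in $[0,2M-1]$. Hence
$|n_i-t\cdot\ell_{i,c}(a_i)/(2M)|\leq\beta$. Since
$\sum_i\ell_{i,c}(a_i)=\kappa M+W_c(\mathbf a)-W_{c-1}(\mathbf a)$, we obtain
\[
  \Bigl|\sum_i(t-2n_i)\Bigr|\leq\frac tM\,|W_c(\mathbf a)-W_{c-1}(\mathbf a)|+2\kappa\beta
  \leq2\kappa+2\kappa\beta.
\]
A partly removed group changes the number by at most $\kappa$. The total deviation from $b$
is at most $5\kappa+2\kappa\beta=\Delta$.
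\end{proof}

\begin{lemma}\label{le-red}
The list $Q=(q_1,\ldots,q_k)$ has a feasible processing if and only if some selection
satisfies (\ref{eq-good}).
\end{lemma}

\begin{proof}
Let $\mathbf a$ satisfy (\ref{eq-good}). First we remove $a_i$ sections from $q_i$, for
$i=1,\ldots,\kappa$ in turn. The number of open connectors grows to $b$, and at most $K$ other
pallets are open at a time. Next we remove all of $q_k$. Outside the tests at most
$K+b+\Delta=p$ pallets are open by Lemma~\ref{le-count}(b). Within test $c$ at most
$K+b-2W_c(\mathbf a)+\Delta_c\leq p$ pallets are open by Lemma~\ref{le-count}(a). Finally we
empty $q_1,\ldots,q_\kappa$ in turn. Now the number of open connectors falls from $b$ to $0$,
and again at most $K$ other pallets are open.

Conversely, consider a feasible processing. For a configuration $x$ let $a_i(x)$ be the
number of sections of $q_i$ of which at least one own pallet is closed. Changing $x_i$ so that
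exactly $a_i(x)$ sections are removed does not increase $f$. To see this, suppose that $x_i$
lies inside a section. If fewer than $K$ own pallets of this section are open, then the change
leaves none of them open and affects no connector. If all $K$ are open, then
\begin{equation}\label{eq-barrier}
  \text{moving $x_i$ to either end of the section lowers $f$ by at least }
  K-4(d+1)=2\Delta+1.
\end{equation}

For $c\in[0,d+1]$ let $x^c$ be a configuration of the processing in which all pallets of test
$c$ are open, and let $\mathbf a^c=(a_1(x^c),\ldots,a_\kappa(x^c))$. We make the above change
for all $i\in[\kappa]$. Then Lemma~\ref{le-count}(a) and $f(x^c)\leq p$ give
\begin{equation}\label{eq-test}
  (d+1-2c)\cdot\sigma(\mathbf a^c)-2W_c(\mathbf a^c)+\Delta_c\leq\Delta.
\end{equation}
In particular $\sigma(\mathbf a^0)\leq0\leq\sigma(\mathbf a^{d+1})$.

Assume that the selection changes between $x^0$ and $x^{d+1}$. Every change raises one $a_i$
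by $1$ and the even number $\sigma$ by $2$. So there is a change immediately before or after
which $\sigma=0$. In the configuration $x$ preceding this step, the frame pallets and all own
pallets of the current section of $q_i$ are open. We move $x_i$ to that end of the section
which gives $\sigma=0$, and treat the other $\kappa-1$ sequences as before. By
(\ref{eq-barrier}) and Lemma~\ref{le-count}(b),
\[
  f(x)\geq K+(b-\Delta)+(2\Delta+1)=p+1,
\]
a contradiction. Thus all $\mathbf a^c$ are equal to one selection $\mathbf a$ with
$\sigma(\mathbf a)=0$. For $c\in[d]$, inequality (\ref{eq-test}) yields $W_c(\mathbf a)\geq1$.
\end{proof}

\subsection{Hardness Results}

Deciding whether a graph on $\nu$ vertices has a dominating set of size at most $r$ is
NP-complete, and W[2]-complete with respect to $r$ \cite{DF99}. Unless
$\mathrm{FPT}=\mathrm{W}[1]$, it cannot be done in time $g(r)\cdot\nu^{o(r)}$ for any computable
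function $g$ \cite{CHKX06}. Our reduction takes polynomial time and has $k=r+2$, and
\FSU{} clearly belongs to NP. So Lemma~\ref{le-red} gives the following result.

\begin{theorem}\label{th-hard}
The \FSU{} problem is NP-complete, and W[2]-hard with respect to $k$, even if every pallet has
exactly two bins and $d_Q=2$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, it cannot be solved in time
$g(k)\cdot n^{o(k)}$ for any computable function $g$.
\end{theorem}

Adding $j$ sequences, each consisting of one bin of the same new pallet, transfers the hardness
to $d_Q=j$ for every $j>2$. For $d_Q=1$ the problem is polynomial \cite{GRW15}. For fixed $k$,
the size bound (\ref{eq-size}) gives more precise information.

\begin{theorem}\label{th-ov}
Let $k\geq4$ and $0<\varepsilon\leq1$ be fixed and let $r=k-2$. If the \FSU{} problem with $k$
sequences and two bins per pallet can be solved in time $\bigo(n^{k-2-\varepsilon})$, then
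$r$-{\sc Orthogonal Vectors} for lists of $\nu$ vectors of dimension $d$ can be solved in time
$\bigo((\nu\cdot(d+\log\nu))^{r-\varepsilon})$.
\end{theorem}

\begin{remark}
The moderate-dimension $r$-{\sc Orthogonal Vectors} hypothesis (see \cite{ABDN18}) says that
the time $\nu^{r-\varepsilon}\cdot d^{\bigo(1)}$ is impossible for every $\varepsilon>0$.
Theorem~\ref{th-ov} is an unconditional reduction, and it gives a lower bound only for those
$r$ for which this hypothesis holds. We do not appeal to the Exponential Time Hypothesis or its
strong form, since refutations have recently been reported (see the discussion in \cite{Tan}).
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Dynamic Programming on Heights}\label{sec-height}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Covered Configurations}

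A configuration is {\em reachable} if a feasible path leads from $0$ to it. We call $x$
{\em covered} if $x\leq y$ for some reachable $y$. The final configuration is covered if and
only if there is a feasible processing.

\begin{example}[Covered Configurations]
Let $p=2$ and let the pallets of the bins in $q_1$ and $q_2$ be $1,2,2,1$ and $3,4,4,3$. We can
empty one sequence after the other, so all configurations are covered. Configuration $(3,3)$ is
feasible but not reachable, because $f(2,3)=f(3,2)=3$.
\end{example}

The function $f$ is submodular, that is,
\begin{equation}\label{eq-sub}
  f(x\wedge y)+f(x\vee y)\leq f(x)+f(y).
\end{equation}
Indeed, a pallet which is unprocessed in one of $x,y$ is unprocessed in $x\wedge y$, and if it
is unprocessed in both, then it is also unprocessed in $x\vee y$. The same holds for closed
pallets with $\wedge$ and $\vee$ exchanged. Subtracting the numbers of unprocessed and closed
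pallets from $m$ gives (\ref{eq-sub}).

\begin{lemma}\label{le-cover}
If $x$ is covered and $x+e_i$ is feasible, then $x+e_i$ is covered.
\end{lemma}

\begin{proof}
Let $y\geq x$ be reachable. We may assume $y_i=x_i$. Choose $z$ with $x\leq z\leq y$ such that
$f(z)$ is minimal. Every $u$ on a feasible path from $0$ to $y$ satisfies
$x\leq u\vee z\leq y$, and thus
\[
  f(u\wedge z)\leq f(u)+f(z)-f(u\vee z)\leq f(u)\leq p.
\]
After deleting repetitions, the configurations $u\wedge z$ form a feasible path from $0$ to
$z$. Since $z_i=x_i$, we have $z\wedge(x+e_i)=x$ and $z\vee(x+e_i)=z+e_i$. Hence
$f(z+e_i)\leq f(x+e_i)+f(z)-f(x)\leq p$. So $z+e_i$ is reachable, and $x+e_i\leq z+e_i$.
\end{proof}

\subsection{The Height Table}

Let $k\geq2$, and let $m^*\leq\min\{m,N\}$ be the largest number of different pallets in one
sequence. By Remark~\ref{re-short} all sequences have length at most $2m^*$. We split each
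$q_j$, $j<k$, into {\em blocks} by cutting in front of the first bin of every pallet. Let $P_j$
be the set of the at most $m^*+1$ values of $x_j$ at block boundaries, including $0$ and
$|q_j|$, and let $P=P_1\times\cdots\times P_{k-1}$.

As with the automatic steps of \cite{GRW15}, we may assume that a feasible processing removes
every block without interruption. For this we remove the rest of each block directly after its
leading bin. The bins moved forward do not open any pallet. So the pallets are opened in the
same order as before, and at each opening at least the same pallets are closed.

We write configurations as $(a,w)$, where $w$ is the last coordinate. The value $\STEP(a,h)$ is
found by taking the largest $w\leq h$ for which $(a,w)$ is feasible, and then increasing $w$ as
long as $(a,w+1)$ is a feasible configuration. If no such $w$ exists, the value is $-\infty$.
Our first algorithm is shown in Figure~\ref{fig-heights}.

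\begin{figure}[ht]
\hrule
{\strut\footnotesize\bf Algorithm {\sc Heights}}
\hrule
\begin{tabbing}
xxx\=xxx\=xxx\=xxx\=\kill
$h[a]:=-\infty$ for all $a\in P$; \ $h[0]:=\STEP(0,0)$\\
for each $a\in P$ in lexicographic order do\\
\>for each $j<k$ with $a_j<|q_j|$ do\\
\>\>$a':=a$; \ $w:=h[a]$\\
\>\>repeat $a':=a'+e_j$; \ $w:=\STEP(a',w)$ \ until $a'_j\in P_j$\\
\>\>$h[a']:=\max\{h[a'],w\}$\\
accept if and only if $h[(|q_1|,\ldots,|q_{k-1}|)]=|q_k|$
\end{tabbing}
\hrule
\caption{Dynamic programming with one number for each line of the grid.}
\label{fig-heights}
\end{figure}

If $(a,h)$ is covered and $w=\STEP(a+e_j,h)$ is finite, then $(a+e_j,w)$ is covered by repeated
use of Lemma~\ref{le-cover}. The same holds for the initial value $h[0]$. So the algorithm
accepts only if the final configuration is covered. Conversely, suppose that a feasible
processing steps from $(a,w_0)$ to $(a+e_j,w_0)$ and then removes bins of $q_k$ until it is in
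$(a+e_j,w_1)$. Then $\STEP(a+e_j,h)\geq w_1$ for every $h\geq w_0$. By induction along a
feasible processing with uninterrupted blocks, all its configurations $(a,w)$ with $a\in P$
satisfy $w\leq h[a]$. Hence the algorithm accepts.

For the running time we keep the array $w\mapsto f(a,w)$ for the current vector $a$ in a
balanced binary tree with subtree minima, subtree maxima, and delayed additions. Adding a number
to an interval, and finding the nearest entry on a given side which is at most $p$ or greater
than $p$, take time $\bigo(\log m)$. Two such searches evaluate $\STEP$.

For fixed $a$, the values $w$ for which a pallet $t$ is open form an interval. It is determined
by $\FI(q_k,t)$, $\LA(q_k,t)$, and the numbers of removed and remaining bins of $t$ in
$q_1,\ldots,q_{k-1}$, for which we keep counters. A unit change of $a$ concerns one pallet, so it
needs at most two interval additions. Enumerating $P$ takes at most
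$\sum_{j<k}4m^*(m^*+1)^{j-1}$ unit changes. Walking along all blocks and back takes at most
$(k-1)\cdot4m^*(m^*+1)^{k-2}$ unit changes. We have shown the following.

\begin{theorem}\label{th-first}
For $k\geq2$ the \FSU{} problem can be solved in time
\[
  \bigo(n+k\cdot(m^*+1)^{k-1}\log m)\subseteq\bigo(n+k\cdot(m+1)^{k-1}\log m).
\]
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Dynamic Programming on Boxes}\label{sec-box}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section $k\geq8$ is fixed, and constants in the $\bigo$-notation may depend on $k$. Let
\[
  R=\lceil m^{4/k}\rceil \qquad\text{and}\qquad L=R\cdot\lceil 2m/R^2\rceil.
\]
Since $R^2\leq4m$, we have $2m\leq RL\leq6m$. We extend every sequence to length $RL$ by dummy
bins which belong to no pallet. This affects neither the answer nor Lemma~\ref{le-cover}.

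For $s\in[R]$, {\em window} $s$ of a sequence is the range $[(s-1)L,sL]$ of its coordinate. The
bins of this window are those at positions $(s-1)L+1,\ldots,sL$. The {\em box} with index
$(s_1,\ldots,s_k)\in[R]^k$ is the product of the windows $s_i$ of $q_i$. Its {\em lower} and
{\em upper facet} in direction $j$ consist of its configurations with $x_j=(s_j-1)L$ and
$x_j=s_jL$, respectively. The projection of the box onto its lower facet in direction $j$ is
denoted by $\pi_j$.

Our algorithm stores sets of covered configurations only on facets, where
$\bigo(L^{k-2})$ heights suffice to describe them. The task is to carry these sets from the lower
to the upper facets of a box without visiting all of its configurations.

\subsection{Marks}

We first select a small set of values in every window of a box. The following construction by
alternating extrema is standard for typical sequences, see \cite{BK96,BJT19}.

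\begin{lemma}\label{le-typical}
Let $\lambda\geq1$ and let $\varphi:[0,\lambda]\to\mathbb Z$ satisfy
$|\varphi(a)-\varphi(a-1)|\leq1$. In time $\bigo(\lambda^2)$ one can mark
$\bigo(\sqrt\lambda)$ values, including $0$ and $\lambda$, such that on the interval between any
two consecutive marks $\varphi$ attains its minimum and its maximum at the ends.
\end{lemma}

\begin{proof}
Let $a_0$ be the last point at which $\varphi$ is minimal. While $a_t<\lambda$, let $a_{t+1}$ be
the last point of $[a_t+1,\lambda]$ at which $\varphi$ attains its maximum on this interval if
$t$ is even, and its minimum if $t$ is odd. Then $a_t$ is alternately the unique minimum and the
unique maximum of $\varphi$ on $[a_t,\lambda]$. So all values on $[a_t,\lambda]$ lie between
$\varphi(a_t)$ and $\varphi(a_{t+1})$, and the positive integers
$|\varphi(a_{t+1})-\varphi(a_t)|$ decrease strictly. Their sum is at most $\lambda$, so there are
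at most $\sqrt{2\lambda}$ of them. We mark all $a_t$ and proceed symmetrically to the left of the
first minimum. Between the first and the last minimum we mark one point at which $\varphi$ is
largest.
\end{proof}

Fix a box $B$. A bin in one of its windows is {\em shared} if its pallet also has a bin in
another window of $B$. Let $c_i(B)$ be the number of shared bins in the window of $q_i$, and let
\[
  \theta_i(B)=\sqrt{1/R+c_i(B)/L}.
\]
We cut the window of $q_i$ at all multiples of $R$, and at $a-1$ and $a$ for every position $a$ of
a shared bin. This gives at most $L/R+2c_i(B)$ {\em pieces} of length at most $R$. We mark the ends
of all pieces.

A piece of length at least two contains no shared bin. Within $B$, the state of every pallet
occurring in it therefore depends only on $x_i$. So for $x\in B$ with $x_i$ in this piece, $f(x)$
is the sum of a function $\varphi(x_i)$ and a function of the other coordinates. We add the marks
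of Lemma~\ref{le-typical} for this $\varphi$. By the Cauchy--Schwarz inequality, the number of marks
in the window is
\begin{equation}\label{eq-marks}
  \bigo\Bigl(\sqrt{L\cdot(L/R+2c_i(B))}\Bigr)=\bigo(L\cdot\theta_i(B)).
\end{equation}
Using the values $\FI$ and $\LA$, all marks of $B$ are found in time $\bigo(LR)=\bigo(m)$.

For a value $a$ strictly between two consecutive marks, let $\rho_i(a)$ be that one of these marks
at which $\varphi$ is smaller, the left one in case of a tie. Let
$\delta_i(a)=\varphi(a)-\varphi(\rho_i(a))\in[0,R]$. For a mark $a$ let $\rho_i(a)=a$ and
$\delta_i(a)=0$. By construction the following properties hold within $B$.
\begin{enumerate}[(M1)]
\item The map $\rho_i$ is nondecreasing, and $\rho_i(a)$ and $\rho_i(a+1)$ are equal or consecutive
marks.
\item Replacing $x_i$ by $\rho_i(x_i)$ lowers $f(x)$ by exactly $\delta_i(x_i)$.
\item If two feasible configurations differ in only one coordinate, in which they are consecutive
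marks, then all configurations between them are feasible.
\end{enumerate}

A single box can have many shared bins, but on average there are few.

\begin{lemma}\label{le-average}
The sum of $\prod_{i=1}^k\theta_i(B)$ over all boxes $B$ is at most $k^k\cdot(2R)^{k/2}$.
\end{lemma}

\begin{proof}
For $i\neq l$ let $c_{il}(s,s')$ be the number of bins in window $s$ of $q_i$ whose pallet has a bin
in window $s'$ of $q_l$. At most $L$ pallets occur in the latter window, so
$\sum_sc_{il}(s,s')\leq2L$ by Remark~\ref{re-short}. For the box with index $(s_1,\ldots,s_k)$ we
have
\[
  \theta_i(B)\leq R^{-1/2}+\sum_{l\neq i}\sqrt{c_{il}(s_i,s_l)/L}.
\]
We expand the product of these bounds into $k^k$ terms. Each term has the form
$\prod_i\Lambda_i(s_i,s_{\tau(i)})$, where $\tau(i)\neq i$ and $\Lambda_i$ is a nonnegative
$R\times R$ matrix with $\sum_s\Lambda_i(s,s')^2\leq2$ for all $s'$. (For the constant $R^{-1/2}$ we
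take any $\tau(i)\neq i$.) Thus all column sums and the Frobenius norm of $\Lambda_i$ are at most
$\sqrt{2R}$.

We sum such a term over all $s_1,\ldots,s_k$. If a remaining index $i$ is not the image of a
remaining index under $\tau$, then $s_i$ occurs only in the factor $\Lambda_i$. We sum over $s_i$,
which gives a factor of at most $\sqrt{2R}$, and delete $i$. When this is no longer possible, $\tau$
permutes the remaining indices without fixed points. A cycle of length $\ell\geq2$ contributes the
trace of the product of its $\ell$ matrices. This trace is at most the product of their Frobenius
norms, and hence at most $(2R)^{\ell/2}$. So every term sums to at most $(2R)^{k/2}$.
\end{proof}

\subsection{The Box Graphs}

For a box $B$ and a set $E\subseteq[k]$ of one or two directions, the {\em box graph} $H_E$ has
vertex set $B$. Consider $x,x'\in B$ which differ in exactly one coordinate $i$, where either
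\begin{itemize}
\item $i\in E$ and $x'_i=x_i+1$, or
\item $i\notin E$ and $x_i<x'_i$ are consecutive marks.
\end{itemize}
For every such pair there is a {\em backward arc} $(x',x)$. If both configurations are feasible,
there is also a {\em forward arc} $(x,x')$. By (M3) and Lemma~\ref{le-cover}, an arc which starts in
a covered configuration also ends in one.

We fix a {\em height direction} $\eta\in[k]$. Two configurations of $B$ are {\em linked} if they are
equal, or if they differ in exactly one coordinate $i$ and lie in the same strong component of
$H_{\{i,\eta\}}$. Consequently,
\begin{equation}\label{eq-sound}
  \text{a configuration linked to a covered configuration is covered.}
\end{equation}
Linked configurations need not be feasible.

We now write $x=(a,w)$, where $w=x_\eta$ and the {\em line} $a$ consists of the other coordinates.
Because of the backward arcs, every strong component of $H_{\{\eta\}}$ meets a line in an interval.
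We need two kinds of queries.
\begin{itemize}
\item $\UP(a,w)$ is the largest $w'\geq w$ such that $(a,w)$ and $(a,w')$ are linked.
\item $\PASS(a',a,w)$ is the largest $w'\leq w$ such that $(a',w')$ and $(a,w')$ are linked. Here
$a'$ has to be $a-e_i$ or $\pi_i(a)$ for some $i\neq\eta$.
\end{itemize}
The answer is $-\infty$ if $w=-\infty$ or if there is no such $w'$.

\begin{lemma}\label{le-table}
After a preprocessing of box $B$ in time $\bigo(m+R^2L^k\prod_i\theta_i(B))$, these queries can be
answered in time $\bigo(1)$ for every $\eta$.
\end{lemma}

\begin{proof}
There are constantly many choices of $E$ and $\eta\in E$, so we fix one. Let $\Gamma$ be the grid of
all $x\in B$ whose coordinates outside $E$ are marks. Since $\theta_i(B)\geq R^{-1/2}$, a whole window
has $\bigo(R^{1/2}L\theta_i(B))$ values. With (\ref{eq-marks}) and $|E|\leq2$ we get
\[
  |\Gamma|\in\bigo\Bigl(R\cdot L^k\prod_i\theta_i(B)\Bigr).
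\]
The points of $\Gamma$ in which a given pallet is unprocessed, if any, are those below one corner
point. Those in which it is closed, if any, are those above one corner point. After
$\bigo(L)$ preparation, each corner is found in constant time. By forming partial sums in all $k$
directions we compute $f$ on $\Gamma$ in time $\bigo(m+|\Gamma|)$.

For $F\subseteq[k]\setminus E$ and $\delta\in[0,kR]$ let $H_{E,F,\delta}$ be the digraph on $\Gamma$
which is defined like $H_E$, but with $p-\delta$ in place of $p$ and without arcs in the directions of
$F$. For each of these $\bigo(R)$ digraphs we compute the strong components. We then tabulate the
answers to the queries in this digraph by scanning the lines in direction $\eta$. Each point gives
rise to constantly many queries, so all this takes time $\bigo(R\cdot|\Gamma|)$.

Now consider a query at $x=(a,w)$ which refers to $H_E$. Let $F$ be the set of all $l\notin E$ for
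which $x_l$ is not a mark, and let $\delta=\sum_{l\in F}\delta_l(x_l)$. On the weak component of $x$
in $H_E$ the coordinates in $F$ are constant. By (M2), applying $\rho_l$ for all $l\in F$ maps this
component isomorphically onto a weak component of $H_{E,F,\delta}$, and it does not change the
coordinates in $E$. All configurations involved in the query agree with $x$ outside $E$ and thus lie
in this component. So the answer can be read from the table of $H_{E,F,\delta}$.
\end{proof}

\subsection{Moving a Path to the Boundary}

A {\em route} in a facet is a sequence of configurations of this facet in which every move is either
a step from $x$ to a linked configuration $x+e_i$, or a {\em retreat} from $x$ to some $x'\leq x$. A
route may contain at most $k$ retreats.

\begin{lemma}\label{le-route}
Let $\Phi$ be the lower facet of $B$ in direction $j$ and let $\Phi'$ be an upper facet of $B$. If
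there is a feasible path from $z\in\Phi$ to $y\in\Phi'$, then there is some $v\in\Phi'$ such that
\begin{enumerate}[(1)]
\item a route in $\Phi$ leads from $z$ to $\pi_j(v)$,
\item $\pi_j(v)$ and $v$ are linked, and
\item a route in $\Phi'$ leads from $v$ to $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=x^0,\ldots,x^T=y$ be the path, which lies in $B$. For $0\leq s\leq t\leq T$ and $l\in[k]$ we
define a map $\gamma_l^{s,t}$ on the interval $J=[x^s_l,x^t_l]$. If $J$ contains a mark, the map is
$\rho_l$. Otherwise it is constant, and its value is the last point of $J$ at which $\delta_l$ is
minimal on $J$. In both cases the map preserves $\rho_l$ and does not increase $\delta_l$. By (M2),
applying it to the $l$-th coordinate does not increase $f$. Let $A^{s,t}$ and $Z^{s,t}$ be obtained
from $x^s$ and $x^t$ by applying these maps to all coordinates.

\medskip\noindent{\em Claim.}
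Let $i\in[k]$. Let $(A,Z)$ be the pair $(A^{s,t},Z^{s,t})$, or the pair obtained from it by resetting
the $i$-th coordinates to $x^s_i$ and $x^t_i$. Then all $u$ with $A_i\leq u_i\leq Z_i$ and
$u_l\in\{A_l,Z_l\}$ for $l\neq i$ lie in one strong component of $H_{\{i,\eta\}}$.

\medskip
To prove the claim we apply the maps $\gamma^{s,t}_l$ to $x^s,\ldots,x^t$, where in the second case we
leave out coordinate $i$. We get a sequence of feasible configurations from $A$ to $Z$. By (M1), each
of its moves changes nothing, or advances one coordinate from a mark to the next mark, or advances
coordinate $i$ by one. By (M3), a move between marks in direction $i$ or $\eta$ can be split into
feasible unit steps. So forward arcs lead from $A$ to $Z$. For $l\neq i$ the values $A_l\leq Z_l$ are
equal or both marks. So backward arcs lead from $Z$ to $u$ and from $u$ to $A$, which proves the claim.

We choose $v=Z^{0,T}$. The ends of all windows are marks. Hence all $A^{0,t}$ lie in $\Phi$ and all
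$Z^{t,T}$ lie in $\Phi'$. Further $A^{0,0}=z$ and $Z^{T,T}=y$.

\medskip\noindent{\em From $z$ to $A^{0,T}$.}
Let $x^t=x^{t-1}+e_i$. Then $A^{0,t-1}$ and $A^{0,t}$ agree outside coordinate $i$. Suppose that they
differ. Then $[z_i,x_i^{t-1}]$ contains no mark, since otherwise both $i$-th coordinates would be
$\rho_i(z_i)$. Thus $A_i^{0,t-1}\geq z_i$. If $x^t_i$ is not a mark, then the last minimum has moved to
the new point, so $A_i^{0,t}=x_i^t>A_i^{0,t-1}$. If $x_i^t$ is a mark, then
$A_i^{0,t}=\rho_i(z_i)\leq x_i^t$.

Hence every increase takes place within $[z_i,x^t_i]$. By the second case of the claim for $(0,t)$, it
can be made by linked unit steps. A decrease can only occur when coordinate $i$ meets its first mark.
So we need at most $k$ retreats in total.

\medskip\noindent{\em From $A^{0,T}$ to $v$.}
We raise the coordinates $i\neq j$ one after the other from $A_i^{0,T}$ to $v_i$. This stays in $\Phi$
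and ends in $\pi_j(v)$. By the first case of the claim for $(0,T)$, all these unit steps are linked.
This proves (1). The same case with $i=j$ proves (2).

\medskip\noindent{\em From $v$ to $y$.}
Again let $x^t=x^{t-1}+e_i$. Then $Z^{t-1,T}$ and $Z^{t,T}$ agree outside coordinate $i$. If they
differ, then $[x_i^t,y_i]$ contains no mark, and thus $Z_i^{t,T}\leq y_i$. If $x_i^{t-1}$ is not a
mark, then it was the last minimum, so $Z_i^{t-1,T}=x_i^{t-1}<Z_i^{t,T}$. If $x_i^{t-1}$ is a mark,
then $Z_i^{t-1,T}=\rho_i(y_i)\geq x_i^{t-1}$.

Hence every increase takes place within $[x_i^{t-1},y_i]$. By the second case of the claim for
$(t-1,T)$, it can be made by linked unit steps. A decrease can only occur when coordinate $i$ leaves its
last mark, so at most $k$ retreats are needed. This proves (3).
\end{proof}

\subsection{Crossing the Boxes}

Let $\Psi$ be a facet whose direction is not $\eta$. It consists of $(L+1)^{k-2}$ lines. A
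{\em height table} $h$ on $\Psi$ represents the set $\{(a,w)\in\Psi\mid w\leq h[a]\}$, where
$h[a]=-\infty$ is allowed. Algorithm {\sc Sweep} in Figure~\ref{fig-cross} enlarges such a set.
Algorithm {\sc Cross} takes a height table on the lower facet $\Phi$ in direction $j$ and returns one on
the upper facet $\Phi'$ in direction $j'$. It uses a height direction $\eta\notin\{j,j'\}$.

\begin{figure}[ht]
\hrule
{\strut\footnotesize\bf Algorithm {\sc Sweep}$(\Psi,h)$}
\hrule
\begin{tabbing}
xxx\=xxx\=xxx\=\kill
for each line $a$ of $\Psi$ in lexicographic order do\\
\>for each $i$ such that $a-e_i$ is a line of $\Psi$ do\\
\>\>$h[a]:=\max\{h[a],\ \PASS(a-e_i,a,h[a-e_i])\}$\\
\>$h[a]:=\UP(a,h[a])$\\
for each line $a$ of $\Psi$ in reverse lexicographic order do\\
\>for each $i$ such that $a+e_i$ is a line of $\Psi$ do\\
\>\>$h[a]:=\max\{h[a],\ h[a+e_i]\}$
\end{tabbing}
\hrule
{\strut\footnotesize\bf Algorithm {\sc Cross}$(\Phi,\Phi',h)$}
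\hrule
\begin{tabbing}
xxx\=xxx\=xxx\=\kill
call {\sc Sweep}$(\Phi,h)$ exactly $k+1$ times\\
for each line $a$ of $\Phi'$ do\\
\>$h'[a]:=\PASS(\pi_j(a),a,h[\pi_j(a)])$\\
call {\sc Sweep}$(\Phi',h')$ exactly $k+1$ times\\
return $h'$
\end{tabbing}
\hrule
\caption{Carrying a set of covered configurations across a box.}
\label{fig-cross}
\end{figure}

\begin{lemma}\label{le-cross}
Let $h$ represent a set $X\subseteq\Phi$ of covered configurations. Given the tables of
Lemma~\ref{le-table}, algorithm {\sc Cross} computes in time $\bigo(L^{k-2})$ a downward closed subset
of $\Phi'$ which consists of covered configurations. This set contains every $y\in\Phi'$ to which a
feasible path leads from $X$.
\end{lemma}

\begin{proof}
The algorithm makes constantly many queries per line. Every configuration that it adds lies below, or
is linked to, a configuration already known to be covered. By (\ref{eq-sound}) it is covered too.

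After the first loop of {\sc Sweep}, the represented set is closed under linked steps $x\to x+e_i$
within the facet. For $i\neq\eta$ this is ensured by $\PASS$, because line $a-e_i$ is treated before
line $a$. For $i=\eta$ it is ensured by $\UP$. The second loop forms the downward closure within the
facet. So one sweep follows any number of linked steps and one subsequent retreat, and $k+1$ sweeps
follow every route.

The middle loop of {\sc Cross} adds every $v\in\Phi'$ which is linked to $\pi_j(v)$ and for which
$\pi_j(v)$ is in the current set. Now the last assertion follows from Lemma~\ref{le-route}.
\end{proof}

The complete algorithm keeps a downward closed set $X_\Phi\subseteq\Phi$ for every facet $\Phi$. The
upper facet in direction $j$ of the box with index $s$ is also the lower facet in direction $j$ of the
box with index $s+e_j$, and it has only one set. At the start, one lower facet of the first box has the
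set $\{0\}$, and all other sets are empty. We treat the boxes in lexicographic order. For each box we
build the tables of Lemma~\ref{le-table}. Then, for each of the $k^2$ pairs of a lower facet $\Phi$ and
an upper facet $\Phi'$, we apply {\sc Cross} to a copy of $X_\Phi$ and add the result to $X_{\Phi'}$. We
accept if the final configuration lies in the set of an upper facet of the last box.

By Lemma~\ref{le-cross} all sets consist of covered configurations. So the algorithm accepts only if
there is a feasible processing. Conversely, we follow a feasible processing from the first box on.
Whenever it is in the box with index $s$ and a coordinate $j$ with $s_j<R$ reaches $s_jL$, we cut the
processing and continue in the box with index $s+e_j$. Each part is a feasible path from a lower facet
to an upper facet of one box, and the last part ends in the last box. By Lemma~\ref{le-cross} and
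induction, the end of each part is put into the set of that upper facet. So the algorithm accepts.

It remains to bound the running time. A downward closed subset of a facet meets each of the
$(L+1)^{k-3}$ planes in two given directions in a staircase, which can be transposed in time
$\bigo(L)$. So the height direction can be changed in time $\bigo(L^{k-2})$. A union is an entrywise
maximum and takes the same time. By Lemmas~\ref{le-average}, \ref{le-table}, and~\ref{le-cross}, the
total time is in
\[
  \bigo\bigl(n+R^km+R^kL^{k-2}+R^{2+k/2}L^k\bigr).
\]
We have $R^km\in\bigo(m^5)\subseteq\bigo(m^{k-2})$. Since $RL\leq6m$ and $R^{k/2}\geq m^2$, the last two
terms are
\[
  R^2\cdot(RL)^{k-2}\in\bigo(R^2m^{k-2})
  \qquad\text{and}\qquad
  R^2\cdot(RL)^k/R^{k/2}\in\bigo(R^2m^{k-2}).
\]
With $R^2\in\bigo(m^{8/k})$ we arrive at our main result.

\begin{theorem}\label{th-main}
For every fixed $k\geq8$ the \FSU{} problem with $k$ sequences can be solved in time
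$\bigo(n+m^{k-2+8/k})$.
\end{theorem}

\subsection{Directed Pathwidth}

The {\em sequence graph} $G_Q$ has the pallets as vertices. It has an arc $(t,t')$ for $t\neq t'$ if a
bin of $t$ precedes a bin of $t'$ in some sequence. If every pallet has at least two bins, then $G_Q$
has directed pathwidth at most $p-1$ if and only if $Q$ can be processed with $p$ stack-up places
\cite{GRW16}. The assumption is no restriction here, because doubling a bin does not change $G_Q$. A
binary search for $p\in[m]$, together with Theorems~\ref{th-hard}, \ref{th-first}, and~\ref{th-main},
gives the next result. For every fixed $k\geq2$ it improves the bound $\bigo(k\cdot(N+1)^k)$ of
\cite{GRR18}.

\begin{corollary}
Given $Q$, the minimum number of stack-up places and the directed pathwidth of $G_Q$ can be computed in
time $\bigo(n+k\cdot(m^*+1)^{k-1}\log^2m)$ for $k\geq2$, and in time $\bigo(n+m^{k-2+8/k}\log m)$ for
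every fixed $k\geq8$. Computing either value is W[2]-hard with respect to $k$.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Outlook}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have lowered the exponent for the \FSU{} problem with a fixed number $k\geq2$ of sequences from $k$ to
$k-2+\min\{1,8/k\}$, up to a logarithmic factor. We have also settled the questions of \cite{GRW15} on
the parameter $k$ and on small values of $d_Q$. Table~\ref{tab} compares the results with the earlier
ones.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & earlier work \cite{GRW15,GRR18} & this paper\\
\hline
time, $k\geq2$ & $\bigo(n^2(m+2)^k)$, $\bigo(k(N+1)^k)$ & $\bigo(n+k(m^*+1)^{k-1}\log m)$\\
time, fixed $k\geq8$ & $\bigo(n+m^k)$ with Remark~\ref{re-short} & $\bigo(n+m^{k-2+8/k})$\\
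parameter $k$ & in XP & W[2]-hard\\
$d_Q=2$ & open & NP-complete\\
\hline
\end{tabular}
\caption{Complexity of the \FSU{} problem, where $m^*\leq\min\{m,N\}$.}
\label{tab}
\end{table}

If the moderate-dimension $(k-2)$-{\sc Orthogonal Vectors} hypothesis holds, then by
Theorem~\ref{th-ov} the exponent of Theorem~\ref{th-main} exceeds the optimal one by at most $8/k$. We do
not know whether this term can be removed, or whether three sequences can be handled in almost linear
time. The constant hidden in Theorem~\ref{th-main} grows quickly with $k$, so algorithm {\sc Heights} is
the more natural candidate for an experimental comparison with the decision graph method of \cite{GRW15}.

\end{document}
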